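# SMOTE Screens: A Sharp Worst-Case Dimension Threshold for Exposing Real Records under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SMOTE balances a dataset by adding points on segments between real minority records. Ganev et al. showed that the real records can be picked out of the augmented dataset without error. Their guarantee needs exact collinearity, and in their experiment the attack fails under noise of size $10^{-5}$. We determine how far such a guarantee extends when each synthetic record receives isotropic Gaussian noise of known scale $\sigma>0$.

We study the best recall that can be guaranteed on every dataset of $n$ distinct minority records in $d$ dimensions, with vanishing false positive rate. We let $n,d\to\infty$ with the imbalance ratio $r$ and the number of neighbors fixed. For every $\sigma$, there is a sharp threshold at $d=2\log_2 n$. If $d$ exceeds it by a constant factor, a polynomial-time attack has positive recall, which tends to one as $r$ grows. If $d$ falls short of it by a constant factor, no attack can guarantee positive recall. For $d\gg\log n$, the optimal recall is exactly $1-e^{-(r-1)}$. We also find the optimal exponent of the miss rate as $r\to\infty$ whenever $\lim n^{2/d}<4/3$.

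## 1 Introduction

When one class is rare, practitioners often enlarge it with the Synthetic Minority Over-sampling Technique (SMOTE) [2]. The augmented dataset contains every real minority record, mixed with many synthetic ones. Ganev et al. [1] showed that this mixing conceals nothing. Their DistinSMOTE attack discards the middle point of each collinear triple, which leaves the real records.

**Perturbed Interpolation.** An obvious response is to move the synthetic records off their segments, and the experiment in [1, Appendix C] suggests that very little noise suffices. The best precision of DistinSMOTE falls from 0.91 at noise $10^{-7}$ to 0.07 at noise $10^{-5}$. The authors also expect their attacks to fail against region-based variants such as G-SMOTE [3], and leave extensions open. It is unclear whether noise defeats only this attack or removes the information that any attack would need.

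**Roadmap.** We answer this question for Gaussian noise, asking for guarantees that hold on every dataset. We call an attack *sound* if its false positive rate vanishes uniformly over datasets. With the imbalance ratio $r$ and the number of neighbors $k$ fixed, our bounds depend on

$$\nu=\lim n^{2/d}\qquad\text{and}\qquad \Lambda=(r-1)\big(1-\sqrt{\nu-1}\big).$$

| Regime | Recall a sound attack guarantees | Limit for all sound attacks |
|---|---|---|
| $\nu=1$, i.e., $d\gg\log n$ | $1-e^{-(r-1)}$ | $1-e^{-(r-1)}$ |
| $1<\nu<4/3$ | $1-e^{-(1-o_r(1))\Lambda}$ | $1-e^{-\Lambda}$ |
| $4/3\le\nu<2$ | $1-e^{-(1-o_r(1))\Lambda}$ | no matching bound |
| $\nu>2$ | $0$ | $0$ |

**Table 1:** Worst-case recall against perturbed SMOTE as $n,d\to\infty$, for any known $\sigma>0$. The term $o_r(1)$ vanishes as $r\to\infty$.

Our results, summarized in Table 1, are the following.

- For $\nu=1$, a polynomial-time attack has perfect precision with high probability and finds almost every record that served as a seed (Theorem 1).
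- For every $\nu<2$, a sound attack has positive recall on every dataset (Theorem 2). This attack is not efficient, but a polynomial-time attack reaches the same threshold with a weaker recall bound (Theorem 4).
- An explicit random dataset gives the limits in the last column, for adversaries of unbounded power (Theorem 3).
- G-SMOTE without deformation, under its minority or combined strategy, can also be attacked once $d\ge C\log(rn)$ (Theorem 5).

The constant 2 has a geometric explanation. Measure distances in units of the noise length. To pass for synthetic, real records must look like a noise cloud of radius 1. The synthetic records generated from them then spread out to radius $\sqrt2$. The noise clouds of the other records can cover this larger region only if there are about $2^{d/2}$ of them. The main work is to show that no other arrangement of the data hides its records with fewer.

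**Implications.**

1. Above the threshold, Gaussian noise on the synthetic records does not hide the real ones, however large it is relative to the data.
2. Imbalance still amplifies leakage, and a larger fixed $k$ does not change the bounds in Table 1.
3. Below the threshold, a guarantee like that of DistinSMOTE needs assumptions on the data beyond non-collinearity.

## 2 Preliminaries

**Notation.** Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be the real minority records. For imbalance ratio $r>1$, SMOTE adds $m=(r-1)n$ records, giving $N=rn$ in total. We write $|\cdot|$ for the Euclidean norm, $\operatorname{aff}$ for the affine hull, and $t_+=\max(t,0)$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Perturbed SMOTE.** Independently for $t=1,\dots,m$, choose a uniform *seed* $x\in X$, a uniform *partner* $x'$ among its $k$ nearest neighbors, and a uniform *weight* $w\in(0,1)$. Ties between neighbors are broken by index. Set

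$$y_t=p_t+\xi_t,\qquad p_t=wx+(1-w)x',\qquad \xi_t\sim\mathcal N(0,\sigma^2I).$$

We call $y_t$ a *child* of its seed. The release is the unordered set $S=X\cup\{y_1,\dots,y_m\}$. We rescale so that $\sigma^2d=1$, which gives $|\xi_t|\approx1$. Since $X$ is arbitrary, this covers every ratio of noise to data.

**Privacy Attacks.** A distinguishing attack maps $S$, possibly at random, to a subset $A\subseteq S$ that it declares real. Its recall is $\mathbb E|A\cap X|/n$, and its false positive rate is $\mathrm{FPR}=\mathbb E|A\setminus X|/m$.

**Standard Estimates.** We use three facts [5, 6]. Let $\xi\sim\mathcal N(0,I/d)$ and $0<\delta<1$.

- **(F1)** $\Pr\{||\xi|^2-1|>\delta\}\le2e^{-d\delta^2/8}$. The projection of $\xi$ on a fixed subspace of dimension at most 4 has norm above $\delta$ with probability at most $2e^{-d\delta^2/4}$.
- **(F2)** For a uniform unit vector $\theta$, a unit vector $v$ and fixed $a\in(0,1)$, we have $\Pr\{\langle\theta,v\rangle\ge a\}=(1-a^2+o(1))^{d/2}$.
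- **(F3)** The unit ball has volume at most $(2\pi e/d)^{d/2}$. The density of $\xi$ at radius $t$ is $\varphi(t)=(d/2\pi)^{d/2}e^{-dt^2/2}$.

## 3 Related Work

Ganev et al. [1] introduced geometric distinguishing and reconstruction attacks on SMOTE, with guarantees for $\sigma=0$. Lautraite et al. [7] extended the reconstruction attack, and evaluated membership and linkage attacks on SMOTE, Avatar and Simulant. Their attacks are assessed empirically and target releases without real records. Rosenblatt et al. [8] bound the effect of SMOTE on a downstream differentially private algorithm. We know of no earlier guarantee or impossibility result for distinguishing under noisy interpolation.

The closest mathematical work is by Romanov, Bendory and Ordentlich [9]. They show that the sample complexity of learning a Gaussian mixture with random spherical centers changes at the capacity of the Gaussian channel. At unit signal-to-noise ratio their threshold is $\nu=2$, which is also the source of the constant in our hard dataset. Similar thresholds govern the alignment of Gaussian databases [10]. Those works assume random data. Our attacks handle every dataset, and must find the real records among their own offspring.

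We borrow several ideas. Lemma 3 is a form of Wyner's soft covering [11]. Testing whether a point is well represented by other points is familiar from outlier detection [12]. Lemma 1 uses the injectivity of the identity plus a monotone map [13], and Lemma 2 uses random sampling in the style of Clarkson and Shor [14].

## 4 Privacy Attacks vs. Perturbed SMOTE

### 4.1 Adversarial Model

**Assumptions.** The adversary sees one release $S$ and knows $k$, $r$ and $\sigma$. It has no auxiliary data. In asymptotic statements, $k\ge1$ and $r>1$ are fixed, $n,d\to\infty$, and $n^{2/d}\to\nu\in[1,\infty)$.

**Objectives.** Following [1, 4], we give priority to avoiding false positives. An attack is *sound* if $\sup_X\mathrm{FPR}\to0$. The best guaranteed recall is

$$R^*=\sup_{\text{sound attacks}}\ \liminf_{n\to\infty}\ \inf_X\ \mathrm{Recall}.$$

**Data Assumptions.** We assume only that the records in $X$ are distinct and that $n>k$.

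### 4.2 Distinguishing in High Dimension

Let $\rho_j(z)$ be the least distance from $z\in S$ to the affine hull of at most $j$ other records of $S$. A synthetic record is at distance about 1 from the line through its seed and partner. Further records cannot reduce this distance, because they are independent of its noise. A real record's children do carry information about it. Algorithm 1 tests for this difference.

> **Algorithm 1: SpanSMOTE**
> 1. Set $\delta=6\sqrt{(\ln N)/d}$.
> 2. Label $z$ synthetic if $\rho_2(z)^2\le1+\delta$ and $\rho_4(z)^2\ge1-2\delta$.
> 3. Return all other records.

**Complexity.** Direct enumeration takes $O(N^5d)$ operations.

**Accuracy Analysis.** The following guarantee is non-asymptotic.

**Theorem 1 (SpanSMOTE precision & recall).** *Suppose $\delta\le1/20$. On every $X$, SpanSMOTE returns no synthetic record with probability at least $1-4N^{-3}$, and*

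$$\mathrm{Recall}\ge1-e^{-(r-1)}-4\sqrt\delta-4N^{-3}.$$

*In particular, $R^*\ge1-e^{-(r-1)}$ when $\nu=1$.*

*Proof.* Let $G$ be the event that, for every $t$:

- $||\xi_t|^2-1|\le\delta$;
- for every $F\subseteq S\setminus\{y_t\}$ with $|F|\le4$, the projection of $\xi_t$ on $\operatorname{span}\{s-p_t:s\in F\}$ has norm at most $\delta$.

Each such span is independent of $\xi_t$. By (F1), $G$ fails with probability at most $2N\cdot N^{-4.5}+2N^5\cdot N^{-9}\le4N^{-3}$. On $G$, we have $\rho_2(y_t)^2\le|\xi_t|^2\le1+\delta$ and $\rho_4(y_t)^2\ge|\xi_t|^2-\delta^2\ge1-2\delta$. Hence no synthetic record is returned.

A real record $x$ has no child with probability $(1-1/n)^m\le e^{-(r-1)}$. Otherwise, let $y=wx+(1-w)x'+\xi$ be its first child. Consider the flats

$$H=\operatorname{aff}(F\cup\{x'\}),\qquad F\subseteq S\setminus\{x,y\},\quad |F|\le2,$$

and let $D$ be their least distance from $x$. Condition on all seeds and partners, and on the other synthetic records. Then $D$ is fixed and $w$ is still uniform.

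Suppose that $G$ holds and $x$ is labeled synthetic. Each flat $H$ then has distance $h$ from $x$ with $h^2\ge\rho_4(x)^2\ge1-2\delta$. Let $a$ be the component of $\xi$ along the perpendicular from $H$ to $x$. Let $b$ be the norm of the component of $\xi$ orthogonal to $\operatorname{aff}(H\cup\{x\})$. Applying $G$ to $F\cup\{x,x'\}$ gives $|a|\le\delta$ and $1-2\delta\le b^2\le1+\delta$.

Project along $H$, so that $H$ becomes the origin. Then $x$ and $y$ have planar coordinates $(h,0)$ and $(wh+a,b)$. Therefore

$$\operatorname{dist}\big(x,\operatorname{aff}(H\cup\{y\})\big)^{-2}=h^{-2}+\frac{(w+a/h)^2}{b^2}.$$

Since $\delta\le1/20$, the last term is within $5\delta$ of $w^2$.

Each flat $\operatorname{aff}(H\cup\{y\})$ is spanned by at most four records other than $x$. Moreover, any two records other than $x$ lie in one of these flats. It follows that

$$D^{-2}+w^2-5\delta\le\rho_4(x)^{-2}\le1+3\delta,\qquad D^{-2}+w^2+5\delta\ge\rho_2(x)^{-2}\ge1-\delta.\tag{1}$$

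These inequalities confine $w^2$ to a fixed interval of length $14\delta$, which has probability at most $\sqrt{14\delta}\le4\sqrt\delta$. ∎

**Remarks.** On $G$, every record with three children of weight above $3\sqrt\delta$ is returned. Otherwise, take for $y$ one of these children outside the pair attaining $\rho_2(x)$. Then $D\le\rho_2(x)$, and (1) gives the contradiction $w^2\le9\delta$. So if both $d\ge C\log N$ and $r\ge C\log n$, for an absolute constant $C$, all labels are correct w.h.p. In this range, the full guarantee of DistinSMOTE survives at every noise level.

### 4.3 Distinguishing up to the Threshold

When $\nu>1$, the release is large enough to contain records that correlate with a noise vector by chance. We now bound this correlation. For $\gamma\ge1$ and $w\in[0,1]$, define

$$c_\gamma(w)=\frac{w-\sqrt{(\gamma-1)(\gamma-w^2)}}{\gamma}.$$

This function increases with $w$ and is positive exactly when $w>\sqrt{\gamma-1}$.

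Suppose $\nu<2$. Fix $\gamma\in(\nu,2)$. Then fix $\delta>0$, with $1/\delta$ an integer, so small that

$$\kappa:=\gamma^{-1/2}+6\sqrt\delta\qquad\text{satisfies}\qquad \kappa e^\delta\sqrt\nu<1.\tag{2}$$

Let $T\subseteq S$ be a guess for the set of real records, and let $z\in S$. A triple $(y,x',w)$ is *$T$-admissible for $z$* if:

- $y\in S\setminus\{z\}$, $x'\in T\setminus\{z\}$ and $w\in[0,1]$, with $c_\gamma(w)>0$;
- fewer than $k$ points of $T\setminus\{z\}$ are strictly closer to $z$ than $x'$ is;
- the *residual* $v=y-wz-(1-w)x'$ satisfies $|v|\le1+\delta$.

We say that $T$ *certifies* $z$ if there is a nonempty list of at most $N$ such triples whose residuals $v_i$ and coefficients $c_i=c_\gamma(w_i)$ satisfy

$$(1+\delta)\Big|\sum_ic_iv_i\Big|\le\sum_ic_i^2.\tag{3}$$

The residuals of true children are independent noise vectors, so they partly cancel. We will show that the residuals of a synthetic record's apparent children lean in a common direction, which prevents (3).

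> **Algorithm 2: CertSMOTE**
> 1. For every $T\subseteq S$, compute the set $C_T$ of records that $T$ certifies.
> 2. Return a largest $C_T$.

**Complexity.** The attack examines $2^N$ guesses, so its guarantee is information-theoretic. Section 6 gives an efficient alternative.

**Accuracy Analysis.** Let $W_1,W_2,\dots$ be the points of a Poisson process of intensity $r-1$ on $[0,1]$.

**Theorem 2 (CertSMOTE soundness & recall).** *Let $1\le\nu<2$. CertSMOTE is sound for every $\gamma$ and $\delta$ as above, and*

$$R^*\ge\Pr\Big\{\sum_ic_\nu(W_i)_+^2>1\Big\}>0.$$

*Consequently, $1-R^*\le e^{-(1-o_r(1))\Lambda}$ as $r\to\infty$.*

The proof uses two lemmas. The first avoids a union bound over the partner $x'$, which would lose the sharp constant.

**Lemma 1 (One apparent child).** *Fix $p,y\in\mathbb R^d$ and a finite nonempty $U\subset\mathbb R^d$. Let $z=p+\xi$ with $\xi\sim\mathcal N(0,I/d)$, and let $\pi(z)$ be the point of $U$ nearest to $z$. Consider the event that $||\xi|-1|\le\delta$ and that, for some $w\in[0,1]$, the vector $v=y-wz-(1-w)\pi(z)$ satisfies*

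$$|v|\le1+\delta\qquad\text{and}\qquad\langle\xi,v\rangle\ge-c_\gamma(w).$$

*This event has probability at most $16\delta^{-2}(\kappa e^\delta)^d$.*

*Proof.* Ties in $\pi$ have probability zero, and we ignore them. Suppose the event holds. Put $s=\sqrt{(\gamma-1)/(\gamma-w^2)}\in(0,1]$. Direct expansion gives $1+2sc_\gamma(w)+s^2=(1+sw)^2/\gamma$. Hence

$$|\xi-sv|^2\le(1+\delta)^2(1+s^2)+2sc_\gamma(w)\le(1+sw)^2/\gamma+5\delta.$$

Next we discretize $w$ and $s$. Let $L=\operatorname{dist}(p,U)$. We have $v=(y-z)-(1-w)(\pi(z)-z)$ and $|\xi|,|v|\le2$, so

$$\big|(1-w)L-|y-p|\big|\le6.$$

Thus $w$ lies in a subinterval of $[0,1]$ of length at most $\min(1,12/L)$ that does not depend on $\xi$. Take a grid on this interval, including its right endpoint, with spacing at most $\delta/(L+2)$. At most $16/\delta$ points are needed.

Round $w$ up to a grid point $\tilde w$. The resulting residual $\tilde v$ is within $\delta$ of $v$. Round $s$ up to a multiple $\tilde s\le1$ of $\delta$. Then

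$$|\xi-\tilde s\tilde v|\le(1+sw)/\sqrt\gamma+\sqrt{5\delta}+3\delta\le\kappa(1+\tilde s\tilde w).\tag{4}$$

Now fix one of the at most $16\delta^{-2}$ pairs $(\tilde s,\tilde w)$. As a function of $z$, the vector $\xi-\tilde s\tilde v$ equals

$$\Psi(z)=(1+\tilde s\tilde w)z+\tilde s(1-\tilde w)\pi(z)-p-\tilde sy.$$

Adding $|z-\pi(z)|^2\le|z-\pi(z')|^2$ and $|z'-\pi(z')|^2\le|z'-\pi(z)|^2$ gives $\langle z-z',\pi(z)-\pi(z')\rangle\ge0$. Hence $\Psi$ is injective. On each Voronoi cell of $U$, it is a dilation by $1+\tilde s\tilde w$ followed by a translation.

The set of $z$ satisfying (4) therefore has volume at most $\kappa^d$ times that of the unit ball. Where $|\xi|\ge1-\delta$, the density of $z$ is at most $\varphi(1-\delta)$. By (F3), the product of these two bounds is at most $(\kappa e^\delta)^d$. ∎

Call a synthetic record $y_t$ *$T$-bad* if $||\xi_t|-1|\le\delta$ and some $T$-admissible triple for $y_t$ has $\langle\xi_t,v\rangle\ge-c_\gamma(w)$. The second lemma handles all guesses at once, including guesses that depend on the noise.

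**Lemma 2 (All guesses).** *Fix $\varepsilon>0$. W.h.p., uniformly in $X$, every $T\subseteq S$ has fewer than $\varepsilon N$ $T$-bad records.*

*Proof.* Suppose some $T$ has at least $\varepsilon N$ bad records. For each bad $z$, fix a triple $(y,x',w)$ witnessing this. Color the records of $S$ red, blue or white, uniformly and independently. Keep $z$ if:

- $z$ is red and $x'$ is blue;
- the points of $T\setminus\{z\}$ strictly closer to $z$ than $x'$ are white;
- $y$ is white, unless $y=x'$.

These conditions prescribe at most $k+2$ colors, consistently. So some coloring keeps a set $Z$ of at least $\varepsilon3^{-k-2}N$ records. Let $U$ be the blue part of $T$. Then $U$ is disjoint from $Z$. For each $z\in Z$, the witness $y$ lies outside $Z$, and $x'$ is a point of $U$ nearest to $z$.

We now bound the probability that such sets $Z$ and $U$ exist. There are at most $3^N$ choices for their index sets. Fix one, and condition on everything except the noise vectors of $Z$. By Lemma 1 and a union bound over $y\in S\setminus Z$, each record of $Z$ has a witness of this form with probability at most

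$$\beta=16\delta^{-2}N(\kappa e^\delta)^d.$$

These events are conditionally independent, and $\beta\to0$ by (2). For large $n$, the total probability is at most $3^N\beta^{\varepsilon3^{-k-2}N}$, which tends to zero. ∎

*Proof of Theorem 2.* Suppose that $||\xi_t|-1|\le\delta$ and $y_t$ is not $T$-bad. Every nonempty list of admissible triples for $y_t$ then satisfies $\langle\xi_t,\sum c_iv_i\rangle<-\sum c_i^2$. By Cauchy–Schwarz, (3) fails. So Lemma 2 and (F1) give

$$\mathbb E\max_T|C_T\setminus X|=o(N)$$

uniformly in $X$. This proves soundness.

For recall, consider the guess $T=X$ and a real record $x$. The weights of its children converge in total variation to the process $(W_i)$. Take the children with $c_i=c_\gamma(w_i)>0$, with their true partners and weights. Their residuals are their noise vectors. By (F1), w.h.p. all these triples are admissible and $|\sum c_iv_i|\le(1+\delta)(\sum c_i^2)^{1/2}$. In that case, (3) holds whenever $\sum c_i^2\ge(1+\delta)^4$.

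The returned set is at least as large as $C_X$ and contains $o(N)$ synthetic records in expectation. Hence, uniformly in $X$,

$$\mathrm{Recall}\ge\Pr\Big\{\sum_ic_\gamma(W_i)_+^2\ge(1+\delta)^4\Big\}-o(1).$$

Letting $\delta\downarrow0$ and $\gamma\downarrow\nu$, Fatou's lemma gives the bound on $R^*$.

Finally, fix $w_1\in(\sqrt{\nu-1},1)$. The sum in the theorem exceeds 1 once more than $c_\nu(w_1)^{-2}$ of the $W_i$ exceed $w_1$. Their number is Poisson with mean $(r-1)(1-w_1)$. This gives positivity, and also $1-R^*\le r^{O(1)}e^{-(r-1)(1-w_1)}$ for large $r$. Letting $w_1\downarrow\sqrt{\nu-1}$ gives the exponent. ∎

## 5 Limits on All Distinguishing Attacks

We now show that the threshold of Theorem 2 and the recall of Theorem 1 cannot be improved.

### 5.1 The Hard Dataset

Fix $\varepsilon\in(0,1)$. Place $\lceil\varepsilon n\rceil$ *hubs* at distinct fixed points within $1/d$ of the origin, with no three collinear. Draw the remaining records, the *spokes*, independently from the law $\mu$ of $\mathcal N(0,I/d)$ conditioned on $||x|-1|\le d^{-1/4}$. Almost surely no three records are collinear, so the dataset meets the non-collinearity assumption of [1].

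For large $n$, the neighbors of a hub are hubs. The children of hubs are therefore almost pure noise, and look like spokes. Also, every SMOTE segment has length at most $1+o(1)$, since the hubs are always available as neighbors.

**Theorem 3 (Recall limit).** *If $\nu>2$, let $w_0=1$. If $1\le\nu<4/3$, let $w_0=0$ or any $w_0\in(0,\sqrt{\nu-1})$. Averaged over the dataset above, every attack satisfies*

$$\mathrm{Recall}\le1-e^{-(r-1)(1-w_0)}+\varepsilon+\mathrm{FPR}/\varepsilon+o(1).$$

*Hence $R^*=0$ for $\nu>2$, and $R^*\le1-e^{-\Lambda}$ for $1\le\nu<4/3$.*

### 5.2 Accuracy Analysis

Let $x_1$ be a spoke, and put $X^-=X\setminus\{x_1\}$. We compare two sub-probability densities.

- $f$ is the density of a synthetic record generated from $X$, restricted to the event that it is not a child of $x_1$ with weight above $w_0$.
- $q$ is $(n-1)/n$ times the density of a synthetic record generated from $X^-$.

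Before the restriction, each seed–partner pair has mass $1/(nk)$ in both densities. The next lemma says that children of weight at most $w_0$ leave no usable trace of their seed.

**Lemma 3 (Masking).** *In probability over $X$, we have $n\int(\sqrt f-\sqrt q)^2\to0$.*

*Proof.* Let $D$ be the number of records that have $x_1$ as a neighbor. The spokes are exchangeable and there are $kn$ neighbor relations, so $\mathbb ED=O(1)$. Let $\Delta$ be the sum of the following components:

- the children of $x_1$ with weight at most $w_0$;
- the $D$ pairs in $f$ with partner $x_1$;
- the $D$ pairs that replace them in $q$.

Then $|f-q|\le\Delta$, and $M:=\int\Delta\le(1+2D/k)/n$.

*Isolation when $\nu<4/3$.* Fix $a_0\in(0,1/2)$ with $\nu(1-a_0^2)<1$. Call two spokes *adjacent* if their directions have inner product at least $a_0$. Segments have length at most $1+o(1)$, so for large $n$ a spoke can be a neighbor of another only if they are adjacent. By (F2), w.h.p. no spoke is adjacent to $x_1$. Then $D=0$, and all neighbors of $x_1$ are hubs. If $w_0=0$, this gives $f=q$ and we are done.

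*Covering.* From now on let $w_0>0$, and put $b=\sqrt{1+w_0^2}$. In both regimes $b^2<\nu$, so we can fix $a$ with

$$w_0/b<a<\sqrt{1-1/\nu}.$$

If $\theta$ is a unit vector with $\langle\theta,y\rangle\ge a|y|$, then $|y-w_0\theta|^2\le|y|^2-2aw_0|y|+w_0^2$. The right side is convex in $|y|$, and is below 1 at both $|y|=1$ and $|y|=b$. Hence there is a fixed $\eta\in(0,w_0/4)$ such that $|y-w_0\theta|\le1-4\eta$ whenever, in addition, $y$ lies in the shell $1-\eta\le|y|\le b+\eta$.

Call a point $y$ of this shell *covered* if some spoke $x_i\in X^-$ has direction $\theta_i$ with $\langle\theta_i,y\rangle\ge a|y|$. When $\nu<4/3$, we also require that $x_i$ is adjacent to no other spoke of $X^-$.

Take such a spoke, any neighbor $x'$ of it in $X^-$, and any $w\in[w_0-\eta,w_0]$. For large $n$, the point $wx_i+(1-w)x'$ is within $2\eta$ of $w_0\theta_i$. When $w_0=1$, this follows from the bound on segment lengths. When $\nu<4/3$, it holds because $x'$ is a hub. Therefore

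$$q(y)\ge\frac\eta n\,\varphi(1-2\eta)\qquad\text{for every covered }y.\tag{5}$$

*The uncovered mass.* The density $\Delta$ is a mixture of laws of $p+\xi$. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ comes from the outcomes with $|\xi|\ge1-\eta$ and $p+\xi$ covered. We claim that $n\int\Delta_2\to0$ in probability.

W.h.p., every center $p$ of the mixture has $|p|\le w_0+o(1)$. Uniformly over such $p$, w.h.p. $|\xi|\ge1-\eta$ and $p+\xi$ lies in the shell. Since $nM$ is bounded in probability, only the uncovered part of the shell remains.

Suppose $\nu>2$. Fix $a'\in(a,\sqrt{1-1/\nu})$ and an $(a'-a)$-net of the unit sphere of size $e^{O(d)}$. By (F2), a given net point has inner product below $a'$ with all spoke directions of $X^-$ with probability at most $\exp(-e^{\Omega(d)})$. By a union bound, w.h.p. the whole shell is covered.

Suppose $\nu<4/3$. W.h.p., $\Delta$ coincides with the mixture built from $x_1$ and its $k$ nearest hubs, which is independent of $X^-$. It therefore suffices to show that each fixed $y$ in the shell is covered w.h.p., uniformly in $y$. By (F2), w.h.p. some spoke of $X^-$ has its direction in the cap $\langle\theta,y\rangle\ge a|y|$. Condition on the index and position of the first such spoke. The other spokes remain independent, each with law at most $2\mu$, since the cap has measure at most $1/2$. The probability that any of them is adjacent to it is at most $2n(1-a_0^2+o(1))^{d/2}=o(1)$. This proves the claim.

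*Conclusion.* Considering separately the points where $\Delta_2\ge\Delta_1$ and where $\Delta_2<\Delta_1$, we obtain

$$(\sqrt f-\sqrt q)^2\le\min\{\Delta,\Delta^2/q\}\le2\Delta_2+4\Delta_1^2/q.$$

The function $\Delta_1$ is supported on covered points and is at most $M\varphi(1-\eta)$. By (5),

$$n\int\frac{\Delta_1^2}{q}\le\frac{(nM)^2}{\eta}\cdot\frac{\varphi(1-\eta)}{\varphi(1-2\eta)}=(nM)^2e^{-\Omega(d)},$$

which tends to zero in probability. ∎

*Proof of Theorem 3.* Let $E$ be the event that $x_1$ has no child of weight above $w_0$. Let $B$ be the event that the seed of $y_1$ is a hub. These events depend only on seed indices and weights, which are independent of $X$. Also, $\Pr(E)\to e^{-(r-1)(1-w_0)}$.

Given $X$, $E$ and $B$, the synthetic records are independent. The center of $y_1$ is within $1/d$ of the origin, so its law is within $o(1)$ of $\mu$ in total variation. The records $y_2,\dots,y_m$ have density $\bar f=f/\int f$.

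Let $\bar q=q/\int q$. Normalization moves each of $\sqrt f$ and $\sqrt q$ by $O(1/n)$ in $L^2$. By subadditivity of the squared Hellinger distance and Lemma 3,

$$\mathrm{TV}\big(\bar f^{\otimes(m-1)},\bar q^{\otimes(m-1)}\big)\le\sqrt m\,\Big\|\sqrt{\bar f}-\sqrt{\bar q}\Big\|_2\to0$$

in probability. The left side is bounded, so it also tends to zero in expectation.

At a total variation cost of $o(1)$, we may thus draw $y_1$ from $\mu$ and $y_2,\dots,y_m$ from $\bar q$. Then $x_1$ and $y_1$ are independent draws from $\mu$, independent of all other records. Since $S$ is unordered, the attack returns them with equal probability. In the original model, this gives

$$\Pr\{x_1\in A,\,E,\,B\}\le\Pr\{y_1\in A\}+o(1)=\mathrm{FPR}+o(1).$$

Let $Y$ be the fraction of synthetic records whose seed is a hub. The synthetic indices are exchangeable, so the left side equals $\mathbb E[Y\cdot\mathbf 1\{x_1\in A,E\}]$. Since $Y\to\varepsilon$ in probability, $\Pr\{x_1\in A,E\}\le\mathrm{FPR}/\varepsilon+o(1)$. Counting every hub as found,

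$$\mathrm{Recall}\le\varepsilon+\Pr(E^c)+\mathrm{FPR}/\varepsilon+o(1).$$

For a sound attack, $\mathrm{FPR}\to0$. Its worst-case recall is at most its average recall on this dataset. Let $\varepsilon\downarrow0$ and, when $1<\nu<4/3$, let $w_0\uparrow\sqrt{\nu-1}$. ∎

### 5.3 Take-Aways

Together, Theorems 1–3 give three matching statements.

- The threshold is sharp: $R^*>0$ for $\nu<2$, and $R^*=0$ for $\nu>2$.
- For $\nu=1$, the optimal recall is $R^*=1-e^{-(r-1)}$.
- For $1\le\nu<4/3$, the optimal miss rate satisfies

$$\lim_{r\to\infty}\frac{-\ln(1-R^*)}{r-1}=1-\sqrt{\nu-1}.$$

## 6 Distinguishing with Relaxed Assumptions

We first remove the need for exponential time near the threshold, and then replace segments by regions.

**Polynomial Time.** For $\nu<2$, fix $a\in(0,1/\sqrt2)$ with $\nu(1-a^2)<1$. Set

$$\beta=1-2a^2,\qquad\eta=\beta/20,\qquad J=\lceil\eta^{-2}\rceil,\qquad K=\big\lfloor\sqrt{\min(n,d)}\big\rfloor.$$

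Let $\ell(z)$ be the distance from $z$ to its $K$-th nearest record in $S\setminus\{z\}$.

> **Algorithm 3: HullSMOTE**
>
> Return every $z\in S$ that passes either test.
> 1. $z$ is within $2\eta$ of the convex hull of $\{s\in S\setminus\{z\}:|s-z|\le1+\eta\}$.
> 2. $z$ is within $1/2$ of the affine hull of $\{s\in S\setminus\{z\}:|s-z|<\ell(z)-4\}$.

Each record requires one convex quadratic program and one least-squares problem.

**Theorem 4 (HullSMOTE soundness & recall).** *For $1\le\nu<2$, HullSMOTE is sound, and uniformly in $X$,*

$$\mathrm{Recall}\ge\Pr\Big\{\mathrm{Poisson}\Big(\frac{\eta(r-1)}{48k}\Big)\ge J\Big\}^2-o(1).$$

*Proof.* Let $z=p+\xi$ be synthetic, and put $\theta=\xi/|\xi|$. By (F1) and (F2), w.h.p. $||\xi|-1|\le\eta$ and every $s\in S\setminus\{z\}$ satisfies $h:=\langle s-p,\theta\rangle\le a|s-p|$. If $h>|\xi|-\beta/2$, then

$$|s-z|^2-|\xi|^2\ge\frac{h\,(h-2a^2|\xi|)}{a^2}\ge2\beta\big(\tfrac12-\eta\big)^2>4\eta,$$

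so $|s-z|>1+\eta$. Every record used by the first test therefore has $\langle s-z,\theta\rangle\le-\beta/2=-10\eta$, and $z$ fails that test.

Let $\ell_p$ be the distance from $p$ to its $K$-th nearest record in $S\setminus\{z\}$. Since $|\xi|\le2$, each record used by the second test has $|s-p|<\ell(z)-2\le\ell_p$. Fewer than $K$ records of $S\setminus\{z\}$ satisfy $|s-p|<\ell_p$, and they are independent of $\xi$. As $K=o(d)$, the distance from $\xi$ to the span of their differences from $p$ tends to 1 in probability. So w.h.p. $z$ also fails the second test, which proves soundness.

Now let $x$ be real, with $k$-th neighbor $x'$ at distance $L_x$. Write $u=1-w$. With at least the stated probability, $x$ has two groups of $J$ children with partner $x'$, the first with $u\le\eta/48$ and the second with $u\in[3/16,1/4]$. W.h.p., each of their noise vectors has norm at most $1+\eta/2$, and the mean noise of each group has norm at most $3\eta/2$.

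If $L_x\le24$, the first group lies within $1+\eta$ of $x$, and its mean lies within $2\eta$ of $x$. So $x$ passes the first test.

If $L_x>24$, both groups lie within $L_x/4+2<L_x/2-4$ of $x$. Denote the group means by $\bar y_1,\bar y_2$ and $\bar u_1,\bar u_2$. The affine combination $(\bar u_2\bar y_1-\bar u_1\bar y_2)/(\bar u_2-\bar u_1)$ cancels the direction $x'-x$. The absolute values of its coefficients sum to at most 2, so it lies within $3\eta<1/2$ of $x$. Thus $x$ passes the second test, provided that $\ell(x)\ge L_x/2$.

This last condition fails for only $o(n)$ real records. Indeed, no point lies in $k+1$ of the open balls with center $x\in X$ and radius $L_x/2$. Otherwise, the center with the largest $L_x$ would have $k$ records strictly closer than its $k$-th neighbor. Hence at most $kN/K=o(n)$ of these balls contain $K$ or more records of $S$. ∎

**Region-Based Generation.** Consider G-SMOTE [3] with no deformation and any truncation. It cycles through the minority records $x$ and outputs $x+R\zeta$. The radius $R$ is the distance from $x$ to a uniformly chosen one of its $k$ neighbors (minority strategy), possibly capped by the distance to the nearest majority record (combined strategy). Given the centers and chosen neighbors, the vectors $\zeta$ are independent. Each has density at most twice the uniform density on the unit ball.

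**Theorem 5 (G-SMOTE precision & recall).** *In this model, assume that all real records, minority and majority, are distinct. Return $z$ if the midpoint of two other records of $S$ lies within $0.8\operatorname{dist}(z,S\setminus\{z\})$ of $z$. For absolute constants $C,c>0$, no synthetic record is returned with probability at least $1-CN^3e^{-cd}$, and*

$$\mathrm{Recall}\ge\Pr\{\mathrm{Binom}(\lfloor r-1\rfloor,1/k)\ge2\}-CN^3e^{-cd}.$$

*Proof.* By (F2) and a union bound, the following holds except with probability $CN^3e^{-cd}$. For every synthetic $z=x+R\zeta$, we have $|\zeta|\ge0.99$. Moreover, $\zeta$ has absolute cosine at most 0.1 with every other $\zeta'$ and with every nonzero vector $(s+s')/2-x$, where $s,s'\in S\setminus\{z\}$ may be equal.

On this event, a synthetic $z$ is within $R$ of its center and at least $0.98R$ from every such midpoint. So it is not returned.

For a real $x$, let $R_0$ be its smallest possible radius. Each of its children uses $R_0$ with probability at least $1/k$, independently. Other real records are at least $R_0$ from $x$, and its own children are at least $0.99R_0$ away. A child of another record $\tilde x$ is at least $0.99|x-\tilde x|\ge0.99R_0$ away, by the cosine bound with $s=s'=x$. If two children of $x$ use the radius $R_0$, their midpoint is within $\sqrt{0.55}\,R_0<0.8\cdot0.99R_0$ of $x$. So $x$ is returned. ∎

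## 7 Conclusion

Distinguishing attacks on SMOTE do not need exact collinearity. Under Gaussian noise of any known scale, a sound attack finds a positive fraction of the real records of every dataset when $\lim n^{2/d}<2$. No sound attack can guarantee this when $\lim n^{2/d}>2$. When $d\gg\log n$, the worst-case miss rate is exactly the limiting probability that SMOTE never selects a given record as a seed.

**Limitations and Future Work.** Our results are asymptotic or have large constants, and we report no experiments. They give no numerical prediction for the datasets in [1]. The hard dataset is scaled to the noise, so Theorem 3 limits worst-case attacks and is not a privacy guarantee for typical data. Theorems 2 and 4 give a vanishing fraction of false positives, whereas Theorems 1 and 5 give none with high probability.

We leave open the critical case $\nu=2$, the exact recall for $1<\nu<2$, and the optimal exponent for $4/3\le\nu<2$. We also do not know whether a polynomial-time attack attains the exponent of Theorem 2 when $\nu>1$.
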